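# Eigenvalue Counts and the Sample Complexity of Cross-Entropy Self-Organization under Broadcast Gossip

Claude

*Autonomous unpublished manuscript*

In the cross-entropy-driven self-organization mechanism (CESM), the $N$ nodes of a peer-to-peer system learn their local status from gossip estimates of a system-wide average. This article asks which overlays allow fast learning when the number of gossip rounds is chosen optimally. We study the basic mechanism, without its random strategy, under broadcast push-sum. The problems have two statuses and bounded interactions of radius two, and each node's optimal status always improves the system total by at least $\varepsilon$. Let $X(\varepsilon)$ be $N$ divided by the number of eigenvalues of the gossip matrix above $1-\varepsilon$. On every connected overlay, one such problem requires $X(\varepsilon)$ samples up to a logarithmic factor, for all parameter settings. On vertex-transitive overlays of fixed degree the bound is nearly tight: for fixed $\xi\in(0,1]$, $X(\Theta(\varepsilon))^{1+\xi}$ samples suffice, up to logarithms and a factor $\varepsilon^{-2}$. Hence, for fixed small $\varepsilon$, expanders need almost linearly many samples, whereas tori of fixed dimension and cube-connected cycles need only $O(\log^2N)$.

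Categories and Subject Descriptors: C.2.4 [**Computer-Communication Networks**]: Distributed Systems; G.3 [**Probability and Statistics**]: Probabilistic algorithms

General Terms: Algorithms, Performance, Theory

Additional Key Words and Phrases: Self-organization, gossip, cross-entropy method, threshold rank

## 1. INTRODUCTION

Nodes of a peer-to-peer (P2P) system often choose their own working mode, or *local status*, although the outcome is judged for the system as a whole. Consider a node that may switch on a service. The node pays for the service, its neighbors receive most of the benefit, and the system gains if the benefit exceeds the cost.

Chen et al. [2010] proposed CESM for decisions of this kind. Nodes sample their statuses independently and estimate the resulting *optimization index* ($OI$) by $M$ rounds of gossip. They then shift their sampling probabilities towards the samples that scored well. The design favors expander overlays, on which gossip is accurate after $O(\log N)$ rounds.

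Their experiments suggest that accuracy has a price. In their Table I, reaching 80% of the optimum of a knapsack problem takes 58.3 sampling rounds with $M=2$ and 82.9 with $M=20$. Yet the first setting ends at 94.8% of the optimum and the second at 100%.

There is a general reason to expect such a trade-off. When $M$ is small, a node sees its own decision clearly but undervalues its effect on others. When $M$ is large, the effect is valued correctly but is hidden by the decisions of other nodes. This raises the question studied here: *on which overlays is there a value of $M$ that makes CESM both correct and fast?*

For the local unimodal problems defined in Section 3, the contributions are as follows.

—A lower bound is proved for every connected overlay and every $M$. Up to a logarithm, it equals $N$ divided by the number of slowly decaying modes of the gossip protocol. Expanders have only one such mode.

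—For vertex-transitive overlays of fixed degree, the effect of each even $M$ is bounded in terms of two ratios of return probabilities. A suitable $M$ nearly attains the lower bound.

—Two overlays with constant degree and logarithmic diameter can therefore behave very differently. For a fixed small margin, expanders need $\Omega(N/\log N)$ samples and cube-connected cycles need $O(\log^2N)$.

The results concern the mechanism in Figure 2 of Chen et al., with the broadcast form of gossip that they suggest for practice. Their optional random strategy, gossip to a single random neighbor, and the knapsack problem itself are not covered.

Section 2 discusses related work and Section 3 defines the model. Section 4 states the theorems, Section 5 applies them to three overlays, and Section 6 concludes. The theorems are proved in Appendix II.

## 2. RELATED WORK

Earlier work falls into three groups: analyses with exact feedback, comparisons of global and local feedback, and studies of network geometry.

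In the first group, Chen et al. [2010, Theorem 1] state that $O(\log N+\log(1/\delta))$ samples suffice for unimodal problems. That bound cannot hold as stated, as the coin-weighing bound of Erdős and Rényi [1963] already indicates (see Section 4.1). For related centralized algorithms that maximize the number of ones, $\Omega(N\log N)$ lower bounds are known [Sudholt and Witt 2019; Krejca and Witt 2020]. In those analyses all coordinates share one score. Here every node has its own score, and the overlay determines how the scores are correlated. Our upper bound follows a standard plan of that literature, which first excludes harmful random drift [Doerr and Zheng 2020] and then measures progress.

The closest work, by Bagnell and Ng [2005], belongs to the second group. They show that learning from a global reward needs a roughly linear number of samples, while suitable local rewards permit a logarithmic number. Le and Ta [2026] interpolate between these cases using a dependence graph, and Rashwan et al. [2026] diffuse rewards over a graph to assign credit. Li et al. [2022] estimate a global cost by consensus and treat the remaining disagreement as an error. The lower bound of Bagnell and Ng applies to all algorithms, but to global feedback only. Ours applies to one type of algorithm, but to the whole range from local to global gossip feedback on every overlay. We know of no earlier bound of this kind.

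In the third group, Hutchcroft et al. [2026] show that efficient local coordination is possible precisely on amenable networks. Their agents must break a symmetry, whereas each of our nodes has a best status that does not depend on the others. Vogels et al. [2022] explain decentralized gradient descent through an effective number of neighbors. A similar quantity appears below, but as a cost. The threshold in Theorem 2(a) is a form of the rule of Hamilton [1964], which has also been derived for diffusing public goods [Allen et al. 2013]. The comparison of gossip weights behind Theorem 2(c) is in the spirit of the ratio limit theorem of Avez [1973].

The eigenvalue count that we use is known as the threshold rank [Arora et al. 2015]. Lemma 3 combines a trace argument going back to Fan and Hoffman [1954] with the deletion method [Alon and Spencer 2016].

## 3. P2P ENVIRONMENT AND A SAMPLE COMPLEXITY PROBLEM

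The overlay is a connected graph $G$ with $N\ge2$ nodes, adjacency matrix $A$ and degrees $d_i$. A *status configuration* is a vector $x\in\{0,1\}^N$. Node $j$ observes a real variable $v_j(x)$, and the goal is to maximize $OI(x)=\frac1N\sum_jv_j(x)$.

In broadcast push-sum [Kempe et al. 2003], each node divides its value and its weight equally among itself and its neighbors. Put $D=\operatorname{diag}(d_i+1)$ and $P=(I+A)D^{-1}$. After $M\ge0$ rounds, node $i$ holds the estimate

$$u_i(x)=\frac{(P^Mv(x))_i}{(P^M\mathbf 1)_i}.\tag{1}$$

Node $i$ chooses status 1 with probability $\theta_i$, which is initially $1/2$. In each *sampling round*, the nodes independently generate $T$ samples $x^1,\dots,x^T$. With a temperature $\gamma>0$, each node then replaces $\theta_i$ by

$$\theta_i'=\frac{\sum_{t=1}^T x_i^t\,e^{u_i(x^t)/\gamma}}{\sum_{t=1}^Te^{u_i(x^t)/\gamma}}.\tag{2}$$

The parameters $M$, $T$ and $\gamma$ stay fixed during a run.

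Given a configuration $x^*$, let $\partial_i\phi(x)$ be the change in a function $\phi$ when node $i$ switches from status $1-x_i^*$ to $x_i^*$, the other statuses being those of $x$. For $0<\varepsilon<1$, a problem is *$\varepsilon$-unimodal* if there is an $x^*$ such that, for all $i$ and $x$:

(i) $\partial_iv_j(x)=0$ whenever $j$ is more than two hops from $i$;

(ii) $\sum_j|\partial_iv_j(x)|\le2$;

(iii) $\sum_j\partial_iv_j(x)\ge\varepsilon$.

The variables $v_j$ need not be additive. By (iii), $x^*$ is the unique optimum, so these problems meet the unimodality criterion R1 of Chen et al.

Let $n_M(G,\varepsilon)$ be the least $n$ for which some choice of $T$ and $\gamma$ has the following property: on every $\varepsilon$-unimodal problem, the first $n$ samples contain $x^*$ with probability at least $2/3$. Our problem is to estimate

$$n^*(G,\varepsilon)=\min_{M\ge0}n_M(G,\varepsilon).$$

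The matrix $P$ is similar to the symmetric matrix $\tilde P=D^{-1/2}(I+A)D^{-1/2}$, so its eigenvalues are real. Let $k(\varepsilon)\ge1$ count those exceeding $1-\varepsilon$, with multiplicity, and define

$$X(\varepsilon)=N/k(\varepsilon).$$

Throughout, $c,c_1,c_2,\dots$ are positive absolute constants, and $O_d$ hides factors depending only on $d$.

## 4. THE SAMPLE COMPLEXITY OF CESM

### 4.1 A Lower Bound for All Overlays

The hard problem is a version of the service example. Divide the nodes into sets $V_0$ and $V_1$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. With $e_j$ denoting the $j$th unit vector, let

$$v(x)=\sum_{j\in V_0}x_j\big(P-(1-\varepsilon)I\big)e_j+\sum_{j\in V_1}x_jP\big(P-(1-\varepsilon)I\big)e_j.\tag{3}$$

A serving node in $V_0$ pays $1-\varepsilon$ and shares one unit of benefit with its neighbors. For a node in $V_1$, both cost and benefit spread one hop further. The columns of $P$ sum to 1, so this *service problem* is $\varepsilon$-unimodal with $x^*=\mathbf 1$.

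THEOREM 1. *Let $G$ be any connected overlay. Run CESM on the service problem with any $M\ge0$, $T\ge1$ and $\gamma>0$. If*

$$n\le c\,\frac{X(\varepsilon)}{\ln(eX(\varepsilon))},$$

*then the first $n$ samples contain $x^*$ with probability less than $2/3$. Moreover, each of these samples has, in expectation, at least $N/9$ nodes in the wrong status.*

The difficulty in the proof is that the noise changes during a run. Nodes that have settled no longer disturb the others, so the system might hope to learn in stages. To exclude this, we show that the matrix describing how statuses affect estimates has, on one of $V_0,V_1$ and after rescaling, at most $k(\varepsilon)$ positive eigenvalues. This limits the total signal-to-noise ratio there in *every* state $\theta$.

The same proof gives $\Omega(N/\log N)$ when the nodes know $OI$ exactly. In particular, it contradicts the logarithmic bound quoted in Section 2.

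### 4.2 The Effect of the Number of Gossip Rounds

An overlay is *vertex-transitive* if any node can be mapped to any other by an automorphism. In this case $P$ is symmetric and $p_M=(P^M)_{ii}$ does not depend on $i$. Define

$$\rho_M=\frac{p_{M+1}}{p_M},\qquad S_M=\frac{p_{2M}}{p_M^2}.$$

Measure each weight in (1) relative to the weight that a node gives itself. Then $\rho_M$ is the average weight of the node and its neighbors, while $S_M$ is the sum of all squared weights. As $M\to\infty$, we have $\rho_M\to1$ and $S_M\to N$. For $0<\delta<1$, write $L=\ln(N/(\varepsilon\delta))$.

THEOREM 2. *Let $G$ be connected and vertex-transitive of degree $d$, and let $M$ be even.*

*(a) If $1-\rho_M\ge\varepsilon$, then $n_M(G,\varepsilon)\ge\frac2{21}(8/7)^N$.*

*(b) In all cases, $n_M(G,\varepsilon)\ge cS_M/\ln(eS_M)$.*

*(c) If $1-\rho_M\le\varepsilon/(16(d+1))$, then there are $T$, $\gamma$ and*

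$$n=O_d\big(\varepsilon^{-2}L^2\min\{LS_M,\ p_M^{-2}\}\big)$$

*such that, on every $\varepsilon$-unimodal problem, the $n$th sample is $x^*$ with probability at least $1-\delta$.*

Thus gossip must continue until $1-\rho_M$ is at most of order $\varepsilon$. Once the condition in (c) holds, the number of samples for fixed $d$ and $\varepsilon$ is $S_M$, up to powers of $\log N$.

### 4.3 Choosing the Number of Gossip Rounds

Stopping the gossip as soon as the return probabilities decay slowly enough nearly attains the bound of Theorem 1.

THEOREM 3. *Let $G$ be connected and vertex-transitive of degree $d$. Let $0<\xi\le1$ and $\eta=\xi\varepsilon/(32(d+1)^2)$. There are an even $M=O_d(\varepsilon^{-1}\ln X(\eta))$, parameters $T$ and $\gamma$, and*

$$n=O_d\big(\varepsilon^{-2}L^2\min\{L\,X(\eta)^{1+\xi},\ X(\eta)^{2+2\xi}\}\big)$$

*such that, on every $\varepsilon$-unimodal problem, the $n$th sample is $x^*$ with probability at least $1-\delta$.*

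Since $\xi$ is arbitrary, Theorems 1 and 3 have the following consequence.

COROLLARY 1. *For a family of connected vertex-transitive overlays of fixed degree with $N\to\infty$,*

$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac{\ln n^*(G,\varepsilon)}{\ln N}=\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac{\ln X(\varepsilon)}{\ln N}.$$

*Furthermore, $n^*(G,\varepsilon)$ is polylogarithmic in $N$ for every fixed $\varepsilon$ if and only if the same is true of $X(\varepsilon)$.*

## 5. ANALYSIS OF REPRESENTATIVE OVERLAYS

Table I summarizes three examples. The bounds are asymptotic, and their constants have not been tuned for practical network sizes.

Table I. Performance of CESM for Fixed Small $\varepsilon$ and the Best $M$

| Overlay | Diameter | $X(\varepsilon)$ | $n^*(G,\varepsilon)$ |
|---|---|---|---|
| Regular expander of fixed degree | $\Theta(\log N)$ | $N$ | $\Omega(N/\log N)$ and $O(N\log^3N)$ |
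| Torus of fixed dimension $m$ | $\Theta(N^{1/m})$ | $O(1)$ | $O(\log^2N)$ |
| Cube-connected cycles | $\Theta(\log N)$ | $O(1)$ | $O(\log^2N)$ |

### 5.1 Expanders

If the second largest eigenvalue of $P$ is at most $1-\varepsilon$, then $k(\varepsilon)=1$ and Theorem 1 gives $\Omega(N/\log N)$ samples. Conversely, $O_d(\varepsilon^{-2}NL^3)$ samples suffice on every connected $d$-regular overlay, by the remark after the proof of Theorem 2. Up to logarithms, expanders are therefore the worst regular overlays of fixed degree for CESM.

### 5.2 Tori and Cube-Connected Cycles

On the $m$-dimensional torus of side $\ell\ge3$, the eigenvalues of $P$ are

$$1-\frac2{2m+1}\sum_{r=1}^m\big(1-\cos(2\pi j_r/\ell)\big),\qquad 0\le j_r<\ell.$$

Such an eigenvalue exceeds $1-\eta$ when every $j_r\le\ell\sqrt\eta/5$. Hence $X(\eta)\le(25/\eta)^{m/2}$.

The cube-connected cycles [Preparata and Vuillemin 1981] have nodes $(z,r)\in\{0,1\}^m\times\mathbb Z_m$, where $m\ge3$. An edge either changes $r$ by $\pm1$ or flips bit $r$ of $z$. This overlay is vertex-transitive and has degree 3.

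Let $w=\lceil1/\eta\rceil$ and suppose that $m>w$. Choose $\lfloor m/(w+1)\rfloor$ disjoint, nonadjacent arcs of $w$ positions in $\mathbb Z_m$. For each arc and each setting of the bits outside it, take the nodes that have those bits and whose position lies in the arc. These sets are disjoint and mutually nonadjacent. Each has $w2^w$ nodes and $2^{w+1}$ outgoing edges.

On the span of their indicators, the Rayleigh quotient of $I-P$ is therefore $1/(2w)<\eta$. The min-max principle gives $k(\eta)\ge\lfloor m/(w+1)\rfloor2^{m-w}$, and so

$$X(\eta)\le(w+1)2^{w+1}.$$

This bound is trivial when $m\le w$.

For both families and fixed $\varepsilon$, Theorem 3 gives $M=O(1)$ and $O(\log^2(N/\delta))$ samples. The total number of communication rounds is also $O(\log^2(N/\delta))$. For $\delta\ge1/N$, this is the order of communication stated by Chen et al. [2010, Corollary 1], obtained on overlays that are not expanders.

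## 6. CONCLUSION

For the local unimodal problems studied here, the speed of CESM is limited by the number of slow modes of the gossip protocol. On vertex-transitive overlays of fixed degree, this number nearly determines the best sample complexity. Cube-connected cycles show that short routes and fast learning can coexist.

The obstruction comes from using gossip averages as feedback. Nodes that instead sum the variables within two hops exactly would avoid it on every overlay of bounded degree, by Lemma 5 below. It remains open whether the lower bound survives the random strategy or randomized gossip, and what should replace $X(\varepsilon)$ in a matching bound without vertex transitivity.

## APPENDIXES

## APPENDIX I

Table II. Notation Index

| Notation | Description |
|---|---|
| $P$, $M$ | Gossip matrix and number of gossip rounds per sample |
| $T$, $\gamma$ | Samples per sampling round and temperature |
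| $u_i$, $\theta_i$ | Estimate and sampling probability of node $i$ |
| $k(\varepsilon)$, $X(\varepsilon)$ | Number of eigenvalues above $1-\varepsilon$, and $N/k(\varepsilon)$ |
| $p_M$, $\rho_M$, $S_M$ | $(P^M)_{ii}$, $\;p_{M+1}/p_M$, $\;p_{2M}/p_M^2$ |
| $h_i$ | $\theta_i(1-\theta_i)$ |
| $\mu_i$, $\sigma_i^2$ | Mean and variance of $\theta_i'-\theta_i$, given $\theta$ |
| $s_i$ | Interference at node $i$, defined in (7) |

## APPENDIX II

### II.1 Preliminaries

We use three known facts.

*Esseen's inequality* [Esseen 1968]. Let $Z_j$ be independent real random variables with independent copies $Z_j'$. Every interval of length $a>0$ contains $\sum_jZ_j$ with probability at most

$$c_0\Big(\sum_jE\min\{1,(Z_j-Z_j')^2/a^2\}\Big)^{-1/2},$$

where $c_0$ is an absolute constant.

*Bounded differences* [McDiarmid 1989]. Suppose that a function $\phi$ of independent variables changes by at most $r_j$ when only the $j$th variable changes. Put $V=\sum_jr_j^2$. Then $Ee^{\lambda(\phi-E\phi)}\le e^{\lambda^2V/8}$ for all real $\lambda$, and $\Pr(|\phi-E\phi|>y)\le2e^{-2y^2/V}$ for $y>0$.

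*Bessel's inequality.* For independent $Z_1,\dots,Z_m$ and square-integrable $\phi$,

$$\sum_l\operatorname{Var}E[\phi\mid Z_l]\le\operatorname{Var}\phi.\tag{4}$$

CESM treats the two statuses symmetrically, so we may assume that $x^*=\mathbf 1$. Fix a state $\theta$ and a node $i$. Let $h_i=\theta_i(1-\theta_i)$, and let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $\theta_i'-\theta_i$.

Write $w_t$ for the normalized weight of sample $t$ in (2), so that $\theta_i'-\theta_i=\sum_tw_t(x_i^t-\theta_i)$. Let $w_t^1$ and $w_t^0$ be the values of $w_t$ when $x_i^t$ is set to 1 and to 0. Averaging first over $x_i^t$ gives

$$\mu_i=h_i\sum_tE[w_t^1-w_t^0].\tag{5}$$

### II.2 Lemmas for the Lower Bounds

The first lemma limits the response of a monotone function to a shift in the presence of noise.

LEMMA 1. *Let $Y=\sum_jb_jx_j$, where the $x_j$ are independent Bernoulli variables with variances $h_j$. Let $a>0$ and $s=1+\sum_jh_j\min\{1,b_j^2/a^2\}$. For every nondecreasing $f:\mathbb R\to[0,1]$,*

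$$\Delta:=E[f(Y+a)-f(Y)]\le c_1\left(\sqrt{E[f(Y)^2]/s}+1/s\right).$$

PROOF. Give index $j$ the mass $h_j\min\{1,b_j^2/a^2\}\le1/4$, and put $s_0=8c_0^2$. Greedily form disjoint blocks with mass in $[s_0,s_0+1/4]$, until less than $s_0$ remains. Let $m$ be the number of blocks. If $m=0$, then $s<s_0+1$ and the claim follows from $\Delta\le1$. Otherwise $s\le(2s_0+2)m$.

Let $Z$ be the part of $Y$ contributed by one block, and let $Z'$ be an independent copy. Esseen's inequality gives $\Pr(|Z'-z|\ge a)\ge1/2$ for every $z$. The function $g(z)=Ef(z+Y-Z)$ is nondecreasing, and $\Delta=E[g(Z+a)-g(Z)]$.

If $Z'\ge Z+a$, then $g(Z+a)-g(Z)\le g(Z')-g(Z)$. If $Z'\le Z-a$, then $g(Z+a)-g(Z)\le g(Z+a)-g(Z'+a)$. Therefore

$$\Delta/2\le E|g(Z')-g(Z)|+E|g(Z+a)-g(Z'+a)|.$$

By Cauchy–Schwarz, $\Delta^2\le16\big(\operatorname{Var}g(Z)+\operatorname{Var}g(Z+a)\big)$. Summing over the blocks and using (4),

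$$m\Delta^2\le16\big(E[f(Y)^2]+E[f(Y+a)^2]\big).\tag{6}$$

Since $0\le f(Y+a)-f(Y)\le1$, we have $E[f(Y+a)^2]\le2E[f(Y)^2]+2\Delta$. Substituting in (6) and solving the quadratic inequality gives $\Delta\le\sqrt{48E[f(Y)^2]/m}+32/m$. □

For the rest of this subsection the estimates are *additive*, that is, $u_i(x)=\sum_jb_{ij}x_j$. When $b_{ii}>0$, define the *interference* at node $i$ by

$$s_i=1+\sum_{j\ne i}h_j\min\{1,b_{ij}^2/b_{ii}^2\}.\tag{7}$$

For a set $U$ of nodes, let $U^+=\{i\in U:b_{ii}>0\}$.

LEMMA 2. *If $b_{ii}\le0$, then $\mu_i\le0$. If $b_{ii}>0$, then*

$$0\le\mu_i\le c_1\left(\sigma_i\sqrt{Th_i/s_i}+Th_i/s_i\right).$$

PROOF. Put $a=b_{ii}$ and $Y=\sum_{j\ne i}b_{ij}x_j^1$. Define

$$w(y)=\frac{e^{y/\gamma}}{e^{y/\gamma}+\sum_{t\ge2}e^{u_i(x^t)/\gamma}},\qquad f(y)=Ew(y).$$

Both functions are nondecreasing with values in $[0,1]$. By (5), $\mu_i=h_iT\,E[f(Y+a)-f(Y)]$, which gives the claims about signs.

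Let $a>0$. We can write $\theta_i'=B+w(Y+ax_i^1)(x_i^1-B)$, where $B\in[0,1]$ is the update computed from samples $2,\dots,T$ alone. Take $B=0$ if $T=1$. Changing $x_i^1$ from 0 to 1 raises $\theta_i'$ by

$$w(Y+a)(1-B)+w(Y)B\ge w(Y).$$

It therefore raises $E[\theta_i'\mid x^1]$ by at least $f(Y)$. Conditioning on the other coordinates of $x^1$ yields $\operatorname{Var}E[\theta_i'\mid x^1]\ge h_iE[f(Y)^2]$. Applying (4) to the $T$ samples gives $\sigma_i^2\ge Th_iE[f(Y)^2]$. Now apply Lemma 1. □

The next lemma shows that few undecided nodes can have low interference at the same time.

LEMMA 3. *Suppose that $b_{ij}=\beta_iK_{ij}$ for $i,j\in U$, where $\beta_i>0$ and $K$ is symmetric with at most $k$ positive eigenvalues. Then, for every state $\theta$ and every $y\ge1$,*

$$\sum_{i\in U^+:\ s_i\le y}h_i\le12ky.\tag{8}$$

PROOF. Order the nodes in this sum by nonincreasing $K_{ii}$, and put $\omega_{ij}=K_{ij}^2/(K_{ii}K_{jj})$. If $j$ precedes $i$, then $\omega_{ij}\le b_{ij}^2/b_{ii}^2$.

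Mark each of these nodes independently with probability $h_i/(2y)$. Keep a marked node $i$ if the sum of $\min\{1,\omega_{ij}\}$ over its marked predecessors $j$ is less than 1. This sum is independent of the mark of $i$ and has mean at most $s_i/(2y)\le1/2$. By Markov's inequality, $i$ is kept with probability at least $h_i/(4y)$.

Let $J$ be the kept set, and consider the matrix $\hat K=(K_{ij}/\sqrt{K_{ii}K_{jj}})_{i,j\in J}$. Its trace is $|J|$. For each $i\in J$, the numbers $\omega_{ij}$ over its predecessors in $J$ sum to less than 1. Hence the squared entries of $\hat K$ sum to at most $3|J|$.

By interlacing and Sylvester's law of inertia, $\hat K$ has at most $k$ positive eigenvalues. Its trace is at most their sum, so Cauchy–Schwarz gives $|J|\le\sqrt{3k|J|}$. Thus $|J|\le3k$, and taking expectations proves (8). □

LEMMA 4. *Let $U$ be nonempty and $1\le k\le N$. Suppose that (8) holds for every $\theta$ and every $y\ge1$. Put $z=nk\ln(eN/k)/|U|$. Then the first $n$ samples contain $\mathbf 1$ with probability at most $4/7+c_2\sqrt z$. In each of these samples, the expected fraction of $U$ in status 1 is at most $1/2+c_2\sqrt z$.*

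PROOF. We may assume that $z\le1$. In every state, (8) gives

$$\sum_{i\in U^+}\frac{h_i}{s_i}\le\int_1^\infty\frac{\min\{12ky,N\}}{y^2}\,dy\le12k\ln(eN/k).\tag{9}$$

Let $R=\lfloor n/T\rfloor$, and use the superscript $(r)$ for the state after $r$ updates. The first $n$ samples are drawn from states with $r\le R$.

For $i\in U^+$ we have $\mu_i\ge0$, and hence $E[(\theta_i')^2\mid\theta]-\theta_i^2\ge\sigma_i^2$. Summing over rounds shows that $E\sum_{r<R}(\sigma_i^{(r)})^2\le1$.

Let $\bar\theta$ be the average of $\theta_i$ over $U$, and let $\tau\le R$ be a stopping time. Apply Lemma 2, then Cauchy–Schwarz over nodes, rounds and outcomes, and then (9). This gives

$$E\bar\theta^{(\tau)}-\frac12\le\frac1{|U|}E\sum_{r<R}\sum_{i\in U^+}\mu_i^{(r)}\le c_1\big(\sqrt{12z}+12z\big).\tag{10}$$

A deterministic $\tau$ proves the second claim.

For the first claim, stop when $\bar\theta\ge7/8$ or at time $R$. By (10) and Markov's inequality, the level $7/8$ is reached by time $R$ with probability at most $4/7+O(\sqrt z)$. Below that level, a sample equals $\mathbf 1$ with probability at most $\prod_{i\in U}\theta_i\le(7/8)^{|U|}$. A union bound over the samples adds at most $n(7/8)^{|U|}\le3n/|U|\le3z$. □

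### II.3 Proof of Theorem 1

PROOF. Take $U=V_0$ if $M$ is even and $U=V_1$ if $M$ is odd. In both cases $|U|\ge N/3$. Define

$$g(\lambda)=\lambda^{2\lceil M/2\rceil}(\lambda-1+\varepsilon),\qquad K=D^{-1}g(P)=D^{-1/2}g(\tilde P)D^{-1/2}.$$

By (1) and (3), the estimates are additive. For $j\in U$ their coefficients are

$$b_{ij}=\frac{g(P)_{ij}}{(P^M\mathbf 1)_i}=\frac{d_i+1}{(P^M\mathbf 1)_i}\,K_{ij}.$$

The matrix $K$ is symmetric. Since $g(\lambda)>0$ exactly when $\lambda>1-\varepsilon$, it has $k(\varepsilon)$ positive eigenvalues. Lemmas 3 and 4 therefore apply with

$$z\le3n\ln(eX(\varepsilon))/X(\varepsilon)\le3c.$$

Choose $c$ so that $c_2\sqrt{3c}<2/21$. The success probability is then below $2/3$, and the expected number of wrong nodes is at least $|U|(1/2-2/21)\ge N/9$. □

With exact feedback, $b_{ij}=\varepsilon/N$ is a symmetric matrix of rank one, so the same argument applies with $k=1$.

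### II.4 A Lemma for the Upper Bounds

The estimates are no longer assumed to be additive.

LEMMA 5. *Let $\Lambda\ge1$ and $0<\kappa\le1$. Suppose that $\partial_iu_i(x)\ge\kappa\gamma$ for all $i$ and $x$. Suppose also that $\Pr(|u_i-Eu_i|>\gamma)\le e^{-2\Lambda}$ for all $i$, under every product distribution. Take $T=\lceil2800\Lambda/\kappa\rceil$ and $R=\lceil32\Lambda/\kappa\rceil$. Then the first sample after $R$ updates differs from $x^*$ with probability at most $4NRTe^{-\Lambda}$.*

PROOF. Put $q=e^{-2\Lambda}$. We may assume that the claimed bound is at most 1, which implies $Tq\le1/(4R)\le\kappa/100$. Fix a node and omit its index.

*Drift.* The odds of $w_t^1$ are at least $e^\kappa$ times those of $w_t^0$, and $w_t^0\le w_t\le w_t^1$. Hence

$$w_t^1-w_t^0\ge(1-e^{-\kappa})w_t^1(1-w_t^0)\ge\tfrac\kappa2\,w_t(1-w_t).$$

With probability at least $1-Tq\ge1/2$, all $T$ estimates lie within $\gamma$ of their mean. Then every $w_t\le e^2/T\le1/2$, so $\sum_tw_t(1-w_t)\ge1/2$. By (5),

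$$\mu\ge\kappa\theta(1-\theta)/8.\tag{11}$$

*Fluctuation.* Let $\tilde\theta$ be the update obtained after clipping each estimate to $[Eu-\gamma,Eu+\gamma]$. It differs from $\theta'$ with probability at most $Tq$, so $E\tilde\theta\ge\theta+\mu-\kappa/100$.

As a function of one sample, $\tilde\theta$ has the form $B+w(x-B)$, where $B\in[0,1]$ is fixed and $0\le w\le e^2/T$. It therefore varies by at most $e^2/T$. Put $\lambda=4\Lambda$, and note that $\lambda e^4/(8T)\le\kappa/100$. The bounded differences inequality gives

$$Ee^{-\lambda\theta'}\le e^{-\lambda(\theta+\mu-\kappa/50)}+Tq.$$

If $1/4\le\theta\le3/4$, then (11) gives $\mu\ge3\kappa/128>\kappa/50$. If $\theta>3/4$, then the first term is at most $e^{-\lambda/2}=q$. So whenever $\theta\ge1/4$,

$$Ee^{-\lambda\theta'}\le e^{-\lambda\theta}+(T+1)q.$$

Let $\tau$ be the first time at which $\theta<1/4$. Initially $e^{-\lambda\theta}=q$, so its expectation at time $\min\{\tau,R\}$ is at most $3RTq$. Markov's inequality gives $\Pr(\tau\le R)\le3RTe^{-\Lambda}$.

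*Convergence.* While $\theta\ge1/4$, inequality (11) gives $E[1-\theta']\le(1-\kappa/32)(1-\theta)$. Hence $E[(1-\theta^{(R)})\mathbb 1_{\tau>R}]\le e^{-\Lambda}$. The node is therefore wrong in the next sample with probability at most $4RTe^{-\Lambda}$. Summing over the nodes proves the lemma. □

### II.5 Proof of Theorem 2

PROOF. Here $u=Wv$ with $W=P^M$. Since $M$ is even, $W$ is positive semidefinite. Its diagonal entries equal $p_M$, so $0\le W_{ij}\le p_M$ and $p_M\ge1/N$. Also $\sum_jW_{ij}^2=p_{2M}$, and hence $1\le S_M\le N$.

(a) Use problem (3) with all nodes placed in $V_0$. Then $b_{ii}=p_{M+1}-(1-\varepsilon)p_M\le0$, and by Lemma 2 the average of the $\theta_i$ is a supermartingale. The last paragraph of the proof of Lemma 4 bounds the success probability by $4/7+n(7/8)^N$. This is at least $2/3$ only if $n\ge\frac2{21}(8/7)^N$.

(b) Use the $\varepsilon$-unimodal problem $v_i(x)=x_i$, for which $b_{ij}=W_{ij}$. By the Schur product theorem, the matrix $H_{ij}=W_{ij}^2/p_M^2$ is positive semidefinite. Its row sums equal $S_M$, so $H-(S_M/N)\mathbf 1\mathbf 1^\top$ is positive semidefinite too.

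Fix $y\ge1$. Let $\tilde h_i=h_i$ if $s_i\le y$, and $\tilde h_i=0$ otherwise. All entries of $H$ lie in $[0,1]$, so

$$\frac{S_M}N\Big(\sum_i\tilde h_i\Big)^2\le\tilde h^\top H\tilde h\le\sum_i\tilde h_is_i\le y\sum_i\tilde h_i.$$

Thus (8) holds for the set of all nodes with $k=N/S_M$. Lemma 4 proves (b).

(c) The vectors $z_i=P^{M/2}e_i/\sqrt{p_M}$ have unit length and satisfy

$$1-W_{ij}/p_M=\tfrac12\|z_i-z_j\|^2,\qquad\sum_jP_{ij}\big(1-W_{ij}/p_M\big)=1-\rho_M.$$

For neighbors $i$ and $j$, it follows that $\frac12\|z_i-z_j\|^2\le(d+1)(1-\rho_M)\le\varepsilon/16$. By the triangle inequality, $0\le1-W_{ij}/p_M\le\varepsilon/4$ for all $j$ within two hops of $i$. Conditions (i)–(iii) now give

$$\partial_iu_i=\sum_jW_{ij}\,\partial_iv_j\ge p_M(\varepsilon-2\cdot\varepsilon/4)=\varepsilon p_M/2.$$

Changing $x_j$ changes $u_i$ by at most $r_j=2\max_lW_{il}$, where $l$ ranges over the nodes within two hops of $j$. Every ball of radius two has at most $(d+1)^2$ nodes. Hence

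$$\sum_jr_j\le2(d+1)^2,\qquad\sum_jr_j^2\le4(d+1)^2p_{2M}.$$

For $\Lambda\ge1$, set

$$\gamma=\min\big\{(d+1)\sqrt{6\Lambda p_{2M}},\ 2(d+1)^2\big\},\qquad\kappa=\frac{\varepsilon p_M}{2\gamma}\le1.$$

If the first term is the minimum, bounded differences gives $\Pr(|u_i-Eu_i|>\gamma)\le2e^{-3\Lambda}\le e^{-2\Lambda}$. If the second term is the minimum, this probability is zero. Lemma 5 therefore applies, with

$$n=RT+1=O(\Lambda^2/\kappa^2)=O_d\big(\varepsilon^{-2}\Lambda^2\min\{\Lambda S_M,\ p_M^{-2}\}\big).$$

Finally, $1/\kappa\le4(d+1)^2N/\varepsilon$. Taking $\Lambda$ to be a sufficiently large multiple of $L$, depending only on $d$, makes $4NRTe^{-\Lambda}\le\delta$. □

*Remark.* On any connected $d$-regular overlay, we can choose $M$ so large that $|W_{ij}-1/N|\le\varepsilon/(4N)$ for all $i,j$. Then $\partial_iu_i\ge\varepsilon/(2N)$ and $\sum_jW_{ij}^2\le2/N$. The rest of the proof of (c) applies with $1/N$ in place of $p_M$ and $2/N$ in place of $p_{2M}$. It gives $n=O_d(\varepsilon^{-2}NL^3)$.

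### II.6 Proof of Theorem 3

PROOF. Put $\alpha=\varepsilon/(16(d+1)^2)$, so that $\eta=\xi\alpha/2$. Let $M$ be the least even nonnegative integer with

$$p_{M+2}\ge(1-\alpha)^2p_M.$$

It exists because $p_M\to1/N$. By minimality and $p_0=1$, we have $p_M\le(1-\alpha)^M$.

Every eigenvalue $\lambda$ of $P$ satisfies $1+\lambda\ge2/(d+1)$, and hence $1-\lambda\le\frac{d+1}2(1-\lambda^2)$. Since $p_M$ is the average of $\lambda^M$ over the eigenvalues and $M$ is even,

$$1-\rho_M\le\frac{d+1}2\Big(1-\frac{p_{M+2}}{p_M}\Big)\le(d+1)\alpha=\frac{\varepsilon}{16(d+1)}.$$

So Theorem 2(c) applies.

By Bernoulli's inequality, $(1-\alpha)^{\xi/(1+\xi)}\le1-\eta$. Keeping only the eigenvalues above $1-\eta$ gives

$$p_M\ge\frac{(1-\eta)^M}{X(\eta)}\ge\frac{(1-\alpha)^{M\xi/(1+\xi)}}{X(\eta)}\ge\frac{p_M^{\xi/(1+\xi)}}{X(\eta)}.$$

Therefore $1/p_M\le X(\eta)^{1+\xi}$. Since $p_{2M}\le p_M$, we also have $S_M\le X(\eta)^{1+\xi}$. Substituting both bounds in Theorem 2(c) gives the stated number of samples. Finally, $X(\eta)^{-(1+\xi)}\le p_M\le e^{-\alpha M}$ implies $M\le2\alpha^{-1}\ln X(\eta)$. □

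## REFERENCES

ALLEN, B., GORE, J., AND NOWAK, M. A. 2013. Spatial dilemmas of diffusible public goods. *eLife 2*, e01169.

ALON, N. AND SPENCER, J. H. 2016. *The Probabilistic Method*, 4th Ed. Wiley.

ARORA, S., BARAK, B., AND STEURER, D. 2015. Subexponential algorithms for unique games and related problems. *J. ACM 62*, 5.

AVEZ, A. 1973. Limite de quotients pour des marches aléatoires sur des groupes. *C. R. Acad. Sci. Paris Sér. A 276*, 317–320.

BAGNELL, J. A. AND NG, A. Y. 2005. On local rewards and scaling distributed reinforcement learning. In *Advances in Neural Information Processing Systems 18*.

CHEN, G., SARRAFZADEH, A., LOW, C. P., AND ZHANG, L. 2010. A self-organization mechanism based on cross-entropy method for P2P-like applications. *ACM Trans. Auton. Adapt. Syst. 5*, 4, Article 15.

DOERR, B. AND ZHENG, W. 2020. Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Trans. Evol. Comput. 24*, 6, 1140–1149.

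ERDŐS, P. AND RÉNYI, A. 1963. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci. 8*, 229–243.

ESSEEN, C.-G. 1968. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete 9*, 290–308.

FAN, K. AND HOFFMAN, A. J. 1954. Lower bounds for the rank and location of the eigenvalues of a matrix. *Nat. Bur. Standards Appl. Math. Ser. 39*, 117–130.

HAMILTON, W. D. 1964. The genetical evolution of social behaviour. I. *J. Theor. Biol. 7*, 1, 1–16.

HUTCHCROFT, T., ROSPUSKOVA, O., AND TAMUZ, O. 2026. Local coordination and the geometry of social networks. arXiv:2602.12571.

KEMPE, D., DOBRA, A., AND GEHRKE, J. 2003. Gossip-based computation of aggregate information. In *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science*.

KREJCA, M. S. AND WITT, C. 2020. Lower bounds on the run time of the univariate marginal distribution algorithm on OneMax. *Theor. Comput. Sci. 832*, 143–165.

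LE, B. G. AND TA, V. C. 2026. Explicit credit assignment through local rewards and dependence graphs in multi-agent reinforcement learning. arXiv:2601.21523.

LI, Y., TANG, Y., ZHANG, R., AND LI, N. 2022. Distributed reinforcement learning for decentralized linear quadratic control: A derivative-free policy optimization approach. *IEEE Trans. Autom. Control 67*, 12.

MCDIARMID, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 148–188.

PREPARATA, F. P. AND VUILLEMIN, J. 1981. The cube-connected cycles: A versatile network for parallel computation. *Comm. ACM 24*, 5, 300–309.

RASHWAN, A., BRIGGS, K., BUDD, C., AND KREUSSER, L. 2026. Factored value functions for graph-based multi-agent reinforcement learning. arXiv:2601.11401.

SUDHOLT, D. AND WITT, C. 2019. On the choice of the update strength in estimation-of-distribution algorithms and ant colony optimization. *Algorithmica 81*, 1450–1489.

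VOGELS, T., HENDRIKX, H., AND JAGGI, M. 2022. Beyond spectral gap: The role of the topology in decentralized learning. In *Advances in Neural Information Processing Systems 35*.
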